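# A Single Proxy of Dimension 2k+1 Generically Identifies Causal Effects Under Unknown Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy proxy can correct for an unobserved confounder if the mechanism that generates the proxy is known. Vollmer, Pfister and Weichwald (2026) prove this for proxies $W=b(U)+E$ with confounder $U\in\mathbb R^k$ and $W\in\mathbb R^d$. We show that for $d\ge 2k+1$ and almost every piecewise analytic map $b$, neither $b$ nor the distribution of $E$ has to be known. The observational distribution and the number $k$ identify the interventional distributions. The treatment and outcome equations are unrestricted apart from positivity, the coordinates of $E$ may be dependent, and no moments are required. For a scalar confounder, the threshold $d=3$ is optimal. For curved polynomial maps $b$, we lower the threshold to $d=k+1$ under a completeness condition on the treatment and the outcome. We also obtain a population guarantee for estimators that learn the noise distribution.

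## 1. Introduction

Adjusting for a confounder requires observing it, but often only a noisy proxy is recorded. Vollmer et al. (2026) consider a treatment $X$, an outcome $Y$, a hidden confounder $U\in\mathbb R^k$ and a single proxy $W=b(U)+E\in\mathbb R^d$. Their SPICE assumption asks that $d\geq k$, that $b$ be injective, and that the independent noise $E$ have a density whose Fourier transform has no zeros. They prove that causal effects are then identifiable, provided that the error mechanism $p_{W\mid U}$ is known. Such knowledge usually comes from validation data or a calibration experiment. They leave guarantees for a learned noise distribution open.

We show that spare proxy dimensions can replace this knowledge. Our main result (Theorems 5 and 6) gives identifiability for $d\ge 2k+1$ and almost every $b$, with both $b$ and $P_E$ unknown. Only $b$ has to be generic. Once $b$ is fixed, the result holds for every confounder density and all treatment and outcome equations that satisfy positivity, including those with binary $X$ and $Y$. Theorem 9 reduces the dimension to $d=k+1$ for polynomial $b$ under an additional completeness condition. Proposition 10 shows that neither result can be extended to $d=k$, and that the first fails for $k=1$ and $d=2$.

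Earlier results for a single proxy either take the error mechanism as known or restrict the outcome. Pearl (2010), Kuroki and Pearl (2014) and Vollmer et al. (2026) belong to the first group. The noise distribution is also known in the identifiability theory of Khemakhem et al. (2020), who use the same measurement equation. In the second group, Park et al. (2024) treat the proxy as a measurement of the untreated potential outcome, and Xu and Gretton (2025) assume a deterministic outcome. Schennach and Hu (2013) identify an unknown scalar error distribution when the outcome has additive independent noise, outside a parametric family of exceptions.

A different line of work uses several measurements with independent or mean-independent errors (Miao et al., 2018; Hu, 2025), or lets their number diverge (Feng, 2020). The closest deconvolution results are those of Gassiat et al. (2022) and Capitao-Miniconi et al. (2023). They recover a multivariate, possibly singular signal under unknown noise. They assume that the signal has light tails and that the noise splits into two independent blocks, which in causal terms means two proxies. We need neither assumption. Instead, we use that the same noise acts at every value of $(X,Y)$.

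Our proofs borrow several classical ideas. The noise is eliminated by the cross relation of multichannel blind deconvolution (Xu et al., 1995). The proof of Theorem 5 uses the convexity argument of Kővári, Sós and Turán (1954). The notion of almost every map and the dimension count in Theorem 6 follow Sauer et al. (1991). Theorem 9 uses the correspondence between polynomial ideals and differential equations with constant coefficients (Ehrenpreis, 1970).

Section 2 fixes the model and Section 3 states the identifiability results. Section 4 derives the consequence for estimation, and Section 5 discusses limitations. All proofs are in the appendices.

**Notation.** We write $P_Z$ for the distribution of $Z$, $\varphi_Z$ for its characteristic function, $\perp\!\!\!\perp$ for independence and $\ll$ for absolute continuity. The $k$-dimensional Hausdorff measure is $\mathcal H^k$, where $k\ge1$, and $Db$ is the Jacobian of $b$. Analytic maps are real analytic.

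## 2. Proximal-Confounded Structural Causal Model

We use the proximal-confounded structural causal model (PC-SCM) of Vollmer et al. (2026) with their additive proxy equation, but without requiring a joint density.

**Definition 1 (additive PC-SCM).** An additive PC-SCM $M$ consists of the assignments
$$
U\leftarrow N_U,\qquad W\leftarrow b(U)+E,\qquad X\leftarrow f_X(U,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y),
$$
with Borel functions $b,f_X,f_Y$ and mutually independent $N_U,E,N_X,N_Y$. The variables $U$ and $X$ take values in Euclidean spaces, $W\in\mathbb R^d$ and $Y\in\mathbb R$. The map $b$ is injective on a Borel set that contains $U$ almost surely, and *positivity* holds, that is, $P_U\otimes P_X\ll P_{U,X}$. We call $Z:=b(U)$ the *signal*.

Positivity follows from the product support condition of Vollmer et al. (2026).

**Setting 1.** The true model $M_0$ is an additive PC-SCM in which $U\in\mathbb R^k$ has a Lebesgue density and $\varphi_E$ is non-zero on a dense subset of $\mathbb R^d$. We observe the distribution of $(W,X,Y)$. We know neither $b$ nor $P_E$.

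The condition on $E$ is weaker than the one in SPICE. It is a standard condition in deconvolution and appears for proxies in Hong et al. (2026).

**Definition 2 (interventional distribution and causal function).** The interventional distribution $P_Y^{M;do(X:=x)}$ is the distribution of $f_Y(U,x,N_Y)$. Its mean, when it exists, is the causal function $\theta^M(x)$. For binary $X$, the average causal effect is $\theta^M(1)-\theta^M(0)$.

## 3. Identifiability of the Causal Function

Vollmer et al. (2026) compare $M_0$ only with models that share its error mechanism. We let the competing models have their own.

**Definition 3 (identifiability).** A model $M$ is *observationally equivalent* to $M_0$ if it induces the same distribution of $(W,X,Y)$. The interventional distributions are *identifiable within a class* $\mathcal C$ if every observationally equivalent $M\in\mathcal C$ satisfies
$$
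P_Y^{M;do(X:=x)}=P_Y^{M_0;do(X:=x)}\quad\text{for }P_X\text{-almost all }x.
$$

This implies identifiability of the causal function. Some restriction on $\mathcal C$ is unavoidable, since one can always declare $W$ to be the confounder and the noise to be zero.

### 3.1 Proxies of Dimension $2k+1$

Here we restrict only the dimension of the signal. Let $\mathcal C_k$ be the class of additive PC-SCMs whose signal lies almost surely in a Borel set of $\sigma$-finite $\mathcal H^k$-measure. It contains every additive PC-SCM with a confounder of dimension at most $k$ and a locally Lipschitz map $b$. The noise and confounder distributions of models in $\mathcal C_k$ are arbitrary.

The true map $b$ must avoid one kind of additive coincidence.

**Definition 4 (grid-free map).** An *$n$-grid* in a set $S\subseteq\mathbb R^d$ consists of $2n^2$ distinct points $z_{ij},\tilde z_{ij}\in S$ such that, for some $p_1,\dots,p_n,q_1,\dots,q_n\in\mathbb R^d$,
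$$
z_{ij}-\tilde z_{ij}=q_j-p_i\qquad\text{for all } i,j\in\{1,\dots,n\}.
$$
A map $b$ is *grid-free* on $O$ if it is injective on $O$ and, for some $n$, the set $b(O)$ contains no $n$-grid.

**Theorem 5 (identifiability under an unknown error mechanism).** Consider Setting 1. Assume that $b$ is analytic and grid-free on an open set $O\subseteq\mathbb R^k$ with $P(U\in O)=1$.

Then, the interventional distributions are identifiable within $\mathcal C_k$.

Suppose in addition that $(X,Y)$ is not independent of $U$, and let $M\in\mathcal C_k$ be observationally equivalent to $M_0$, with signal $Z'$. Then, there is a countably valued function $L$ of $Z'$ such that, under $M$, the vector $(Z'-L,X,Y)$ is independent of $L$ and has the distribution that $(Z,X,Y)$ has under $M_0$.

The proof is in Appendix B. The shift $L$ cannot be avoided, because an independent discrete summand of $E$ can be moved into the signal. It does not affect adjustment.

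The idea is to study the sum of independent draws of the true signal and a competing one. Grid-freeness forces this sum to determine its two summands, up to a swap combined with a translation. This turns an identity between convolutions into an identity between product measures, which can be solved directly.

Grid-freeness is typical as soon as $d\ge2k+1$.

**Theorem 6 (almost every map is grid-free).** Let $d\ge2k+1$ and $n=4k+2$. Let $O\subseteq\mathbb R^k$ be open and let $b_0:O\to\mathbb R^d$ be analytic. Let $\Pi$ be a finite-dimensional space of analytic functions $O\to\mathbb R$ that can interpolate arbitrary values at any $2n^2$ distinct points.

Then, $b_0+\eta$ is grid-free on $O$ for Lebesgue almost every $\eta\in\Pi^d$.

The proof is in Appendix C. One may take for $\Pi$ the polynomials of degree at most $N$, for any $N\ge 2n^2-1$. Multiplying them by $e^{-\|u\|^2}$ gives bounded perturbations. Since $O$ may omit a null set, $b_0$ can be any ReLU network. Theorems 5 and 6 together give our main result.

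Grid-freeness can also be verified for specific maps, as we show in Appendix C.

**Proposition 7 (explicit grid-free maps).** The following maps are grid-free on their domains:

1. $b(u)=(u,u^2,u^3)$ on $\mathbb R$;
2. the map on $\mathbb R^k$ that lists all monomials of degrees one to four.

For example, the proxy $W=(U,U^2,U^3)+E$ identifies the average causal effect of a binary treatment on a binary outcome. The analyst needs to know only that the signal is one-dimensional.

### 3.2 Proxies of Dimension $k+1$

One spare dimension suffices if $b$ is polynomial and $(X,Y)$ is informative enough about $U$.

**Definition 8 (curved map and complete model).** A polynomial map $b:\mathbb R^k\to\mathbb R^d$ is *curved* if no fixed vector $v\ne0$ lies in the column space of $Db(u)$ for almost all $u$. An additive PC-SCM is *complete* if every bounded Borel function $g$ with $\mathbb E[g(U)\mid X,Y]=0$ satisfies $g(U)=0$ almost surely.

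The map $b(u)=(u,\|u\|^2)$ is curved and has $d=k+1$. A model is complete if, for instance, $X=U+N_X$ and $\varphi_{N_X}$ has no zeros.

Let $\mathcal P_k$ be the class of additive PC-SCMs with $U\in\mathbb R^k$ and polynomial $b$ of any degree. Let $\mathcal K$ be the class of all complete additive PC-SCMs. The latter imposes no bound on the dimension of the confounder and no smoothness on $b$.

**Theorem 9 (identifiability with one spare dimension).** Consider Setting 1. Assume that $b$ is an injective and curved polynomial map and that $M_0$ is complete.

Then, the interventional distributions are identifiable within $\mathcal P_k\cup\mathcal K$. Moreover, let $M$ be an observationally equivalent model in this class, with signal $Z'$ and noise $E'$. There is an $a\in\mathbb R^d$ such that $(Z'-a,E'+a,X,Y)$ has under $M$ the distribution that $(Z,E,X,Y)$ has under $M_0$.

The proof is in Appendix D.

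### 3.3 Limits of Identifiability

**Proposition 10 (non-identifiable models).**

1. Let $d\ge k$ and let $b$ be linear and injective. There are observationally equivalent Gaussian models $M_0,M\in\mathcal P_k\cap\mathcal K$ with this $b$ that satisfy SPICE and have different causal functions.
2. Let $k=1$, $d=2$ and let $N\ge3$ be odd. Among the polynomial maps of degree at most $N$, there is a non-empty open set of injective and curved maps with the following property. Each is the map $b$ of a model $M_0$ in Setting 1, with binary $X$ and $Y$, for which some observationally equivalent $M\in\mathcal P_1$ has a different average causal effect.
3. For $b(u)=(u,|u|)$, there is such a pair $M_0,M\in\mathcal C_1$ in which both models satisfy SPICE.

The proof is in Appendix E. Part 1 is the classical Gaussian obstruction (Reiersøl, 1950). It shows that Theorem 9 fails without curvature, which forces $d\ge k+1$. Since $\mathcal P_1\subseteq\mathcal C_1$, part 2 shows that the threshold $2k+1$ is optimal for $k=1$, even for almost every $b$. It also shows that completeness cannot be dropped from Theorem 9.

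## 4. Estimation of the Causal Function

SPICE-Net (Vollmer et al., 2026) generates a signal from $(X,Y)$, adds known noise, and matches the result to the conditional distribution of $W$. Its variant SPICE-Net-Approx also learns parameters of the noise, but comes without a guarantee. If the signal passes through a layer of width $k$, Theorem 5 provides one, even when the whole noise distribution is learned.

Let $\varepsilon$, $\varepsilon'$ and $(X,Y)$ be mutually independent, and consider generators
$$
\hat Z=c\big(g(X,Y,\varepsilon)\big),\qquad \hat W=\hat Z+r(\varepsilon').
$$
Here $g$ and $r$ are Borel, $g$ takes values in $\mathbb R^k$, and $c:\mathbb R^k\to\mathbb R^d$ is locally Lipschitz but need not be injective.

**Proposition 11 (population guarantee with learned noise).** Let $M_0$ satisfy the assumptions of Theorem 5. Assume that $(\hat W,X,Y)$ and $(W,X,Y)$ have the same distribution.

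Then, for $P_X$-almost all $x$,
$$
P_Y^{M_0;do(X:=x)}=\int P_{Y\mid \hat Z=z,X=x}\,P_{\hat Z}(dz).
$$

The proof is in Appendix F. The assumption holds for every population minimiser of the energy loss, provided that the generator class is correctly specified and the expectations in the loss are finite (Shen and Meinshausen, 2025, Proposition 1).

## 5. Discussion

The known error mechanism in SPICE can be replaced by a geometric property of the proxy map. This property holds for almost every map when $d\ge 2k+1$, and it requires no model for the treatment or the outcome.

**Scope.** Our results retain additive, independent noise and assume more about $b$ than injectivity. Proposition 10 shows that some additional assumption is necessary. In particular, for linear proxies the known mechanism in the theorem of Vollmer et al. (2026) cannot simply be dropped. All our statements concern populations, and we give no rates of estimation.

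**Open questions.** We prove that $2k+1$ is optimal only for $k=1$. For $k\ge2$, we do not know the smallest $d$ at which almost every $b$ gives identifiability for all treatment and outcome equations. We also do not know whether Theorem 9 extends to general analytic maps.

## Appendix A. The Cross Relation and Adjustment

In Appendices A, B and D, let $M$ be observationally equivalent to $M_0$ and write $V=(X,Y)$. Primes mark the variables of $M$. We realise the two models independently on one probability space. Put $\mu=P_Z$ and $\nu=P_{Z'}$. For a Borel set $A$, let $\pi_A=P(V\in A)=P(V'\in A)$ and
$$
F_A(t)=\mathbb E\big[1_A(V)e^{it^TZ}\big],\qquad F'_A(t)=\mathbb E\big[1_A(V')e^{it^TZ'}\big].
$$
We drop the subscript $A$ when $A$ is the whole space.

**Lemma 12 (cross relation).** For all Borel sets $A$ and $B$, we have $F_AF'_B=F_BF'_A$.

*Proof.* In each model, the noise is independent of the signal, treatment and outcome jointly. Observational equivalence therefore gives
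$$
F_A\varphi_E=F'_A\varphi_{E'}.\tag{1}
$$
Hence $F_AF'_B\varphi_E=F'_AF'_B\varphi_{E'}=F_BF'_A\varphi_E$. We cancel $\varphi_E$ on a dense set and conclude by continuity. ∎

**Lemma 13 (adjustment).** Let $R$ and $R'$ be Borel functions of $Z$ and $Z'$, respectively. Assume that $V\perp\!\!\!\perp Z\mid R$, that $V'\perp\!\!\!\perp Z'\mid R'$, and that $(R,V)$ and $(R',V')$ have the same distribution. Then, the interventional distributions of $M_0$ and $M$ agree for $P_X$-almost all $x$.

*Proof.* An injective Borel map has a Borel inverse on its image (Kechris, 1995, Corollary 15.2). So $U$ is almost surely a Borel function of $Z$, and $Y\perp\!\!\!\perp U\mid(R,X)$. Write $R=\rho(U)$.

Fix a rational $y$ and let $m(r,x)$ be a version of $P(Y\le y\mid R=r,X=x)$. Since $N_Y\perp\!\!\!\perp(U,X)$, the identity
$$
P\big(f_Y(u,x,N_Y)\le y\big)=m(\rho(u),x)
$$
holds $P_{U,X}$-almost everywhere. By positivity, it holds $P_U\otimes P_X$-almost everywhere. Thus the interventional distribution function at $y$ equals $\int m(r,x)P_R(dr)$ for $P_X$-almost all $x$. The same $m$ and $P_R$ serve for $M$. There are countably many rational $y$, so the claim follows. ∎

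## Appendix B. A Grid-Free Map Implies Identifiability

**Lemma 14 (countably many Lipschitz inverses).** Let $\Omega\subseteq\mathbb R^m$ be open and let $\Delta:\Omega\to\mathbb R^d$ be analytic with countable fibres. Then, there is a countable family of Lipschitz maps $g:\mathbb R^d\to\mathbb R^m$ such that every $\omega\in\Omega$ satisfies $\omega=g(\Delta(\omega))$ for one of them.

*Proof.* We use induction on $m$. The case $m=0$ is trivial. By taking a countable cover, we may assume that $\Omega$ is a ball. The analytic function $J=\det(D\Delta^TD\Delta)$ is not identically zero. Otherwise the constant rank theorem, applied where the rank is maximal, would give an uncountable fibre.

Each point with $J\ne0$ has a neighbourhood on which $\Delta$ has a Lipschitz inverse, and this inverse extends to a Lipschitz map on $\mathbb R^d$. Countably many such neighbourhoods cover $\{J\ne0\}$.

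At a zero $\omega$, the function $J$ vanishes to finite order. Hence $\partial^\alpha J(\omega)=0$ and $\nabla\partial^\alpha J(\omega)\neq0$ for some multi-index $\alpha$. By the implicit function theorem, $\{J=0\}$ is covered by countably many sets $\psi(\Omega')$, where $\Omega'\subseteq\mathbb R^{m-1}$ is open and $\psi:\Omega'\to\Omega$ is analytic, injective and Lipschitz. We apply the induction hypothesis to each $\Delta\circ\psi$ and compose the resulting maps with a Lipschitz extension of $\psi$. ∎

**Proof of Theorem 5.** Put $S=b(O)$, which is $\sigma$-compact, and fix $n$ such that $S$ contains no $n$-grid. Let $S'$ be a Borel set that carries $Z'$ and on which $\mathcal H^k$ is $\sigma$-finite. Let $\lambda$ be the restriction of $\mathcal H^k$ to $S'$.

*Step 1: only countably many translates of $S$ overlap $S'$.* For $a\ne0$, the set $S\cap(S+a)$ is finite. Otherwise we could choose $n^2$ disjoint pairs of points of $S$ with difference $a$. They would form an $n$-grid with $p_i=0$ and $q_j=a$.

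Lemma 14 therefore applies to $(u,\tilde u)\mapsto b(u)-b(\tilde u)$ on $\{(u,\tilde u)\in O^2:u\ne\tilde u\}$. It also applies to $b$. We obtain a countable family $\mathcal G$ of Lipschitz maps $\mathbb R^d\to\mathbb R^k$ such that, for all distinct $u,\tilde u\in O$,
$$
u\in\{g(b(u)):g\in\mathcal G\}\qquad\text{and}\qquad u\in\{g(b(u)-b(\tilde u)):g\in\mathcal G\}.\tag{2}
$$
Each $g\in\mathcal G$ maps $\mathcal H^k$-null sets to Lebesgue null sets. As $U$ has a density, the first part of (2) gives $\mu\ll\mathcal H^k$. In particular, $\mu$ has no atoms. Define
$$
\mathcal A=\{a\in\mathbb R^d:\mu(S'-a)>0\}.
$$
For $a\in\mathcal A$, we have $\lambda(S+a)=\mathcal H^k(S\cap(S'-a))>0$. Distinct translates of $S$ intersect in $\lambda$-null sets, and $\lambda$ is $\sigma$-finite. Hence $\mathcal A$ is countable.

*Step 2: resampling the summands.* Let $T=Z+Z'$, and let $(\tilde Z,\tilde Z')$ be a conditionally independent copy of $(Z,Z')$ given $T$. The two pairs are exchangeable, each has distribution $\mu\otimes\nu$, and almost surely
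$$
Z-\tilde Z=\tilde Z'-Z'.\tag{3}
$$
Let $D=\{Z\ne\tilde Z\}$ and define the finite measure $\xi(\cdot)=P\big(D\cap\{(Z',\tilde Z')\in\cdot\}\big)$. We claim that
$$
\xi\ll\lambda\otimes\lambda.\tag{4}
$$

Let $N\subseteq S'\times S'$ be a Borel set with $(\nu\otimes\lambda)(N)=0$, and denote its sections by $N_{z'}$. For $\nu$-almost all $z'$, the set $\Lambda_{z'}=\bigcup_{g\in\mathcal G}g(N_{z'}-z')$ is Lebesgue null. By (2) and (3), we have $U\in\Lambda_{Z'}$ almost surely on $D\cap\{(Z',\tilde Z')\in N\}$.

The set $\{(z',u):u\in\Lambda_{z'}\}$ is a countable union of continuous images of $N$, so it is universally measurable. Since $U$ has a density and is independent of $Z'$, Fubini's theorem gives $\xi(N)=0$.

Thus $\xi\ll\nu\otimes\lambda$. Under $\xi$, the conditional distribution of the second coordinate given the first is therefore absolutely continuous with respect to $\lambda$, and so is the second marginal. By exchangeability, the first marginal equals the second. This proves (4).

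*Step 3: two different decompositions of $T$ differ by a swap.* Let
$$
D_0=D\cap\{Z'-\tilde Z\notin\mathcal A\}.
$$
By (3), $Z'-\tilde Z=\tilde Z'-Z$, so $D_0$ is almost surely unchanged when the two pairs are exchanged. We show that $P(D_0)=0$.

First, for every Borel map $\phi:\mathbb R^d\to\mathbb R^d$,
$$
\{Z,\tilde Z\}\cap\{\phi(Z'),\phi(\tilde Z')\}=\emptyset\quad\text{almost surely on }D_0.\tag{5}
$$
Indeed, $P(Z=\phi(Z'))=0$ because $Z\perp\!\!\!\perp Z'$ and $\mu$ has no atoms. Next, put $a(z')=z'-\phi(z')$. On $D_0\cap\{\tilde Z=\phi(Z')\}$, we have $a(Z')\notin\mathcal A$ and $Z+a(Z')=\tilde Z'\in S'$. This event has probability at most
$$
\int 1\{a(z')\notin\mathcal A\}\,\mu(S'-a(z'))\,\nu(dz')=0.
$$
The other two cases in (5) follow by exchangeability.

Suppose now that $P(D_0)>0$. By (4), $\lambda\neq0$, so there is a probability measure $\gamma$ with the same null sets as $\lambda$. Given $D_0$, the pair $(Z',\tilde Z')$ has a density with respect to $\gamma\otimes\gamma$. Let $\Gamma$ be the set where this density is positive.

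Represent the conditional distribution of $(Z,\tilde Z)$ given $D_0$ and $(Z',\tilde Z')=(p,q)$ as the distribution of $\zeta(p,q,\epsilon)$, with $\zeta$ Borel and $\epsilon$ uniform on $[0,1]$ (Kallenberg, 2002, Lemma 3.22). For $i,j\le n$, draw $p_i,q_j\sim\gamma$ and uniform $\epsilon_{ij}$, all independently, and set
$$
(z_{ij},\tilde z_{ij})=\zeta(p_i,q_j,\epsilon_{ij}).
$$
The distribution of $(p_i,q_j,z_{ij},\tilde z_{ij})$ on $\{(p_i,q_j)\in\Gamma\}$ has the same null sets as that of $(Z',\tilde Z',Z,\tilde Z)$ on $D_0$. It therefore inherits (3) and (5).

Let $H$ be the event that $(p_i,q_j)\in\Gamma$ for all $i,j$. Two applications of Jensen's inequality give
$$
P(H)\ \ge\ P\big((p_i,q_1)\in\Gamma\text{ for all }i\big)^n\ \ge\ (\gamma\otimes\gamma)(\Gamma)^{n^2}>0.
$$
Almost surely on $H$, the points $z_{ij}$ and $\tilde z_{ij}$ lie in $S$, differ from each other, and satisfy $z_{ij}-\tilde z_{ij}=q_j-p_i$.

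Consider two cells $(i,j)\neq(i',j')$, and fix all random variables except $p_i,q_j,\epsilon_{ij}$. If $j'\ne j$, each point of cell $(i',j')$ is then a Borel function of $p_i$ alone. If $i'\ne i$, it is a Borel function of $q_j$ alone. By (5) and Fubini's theorem, it differs from both points of cell $(i,j)$ almost surely on $H$. Hence all $2n^2$ points are distinct and form an $n$-grid in $S$. This contradiction proves $P(D_0)=0$.

*Step 4: from convolutions to products.* For $a\in\mathcal A$, let $S_a$ consist of the points of $S+a$ that lie in no other translate $S+a'$ with $a'\in\mathcal A$. Let $S_*=\mathbb R^d\setminus\bigcup_{a\in\mathcal A}S_a$.

Only countably many points lie in two of these translates. By (4), $Z'$ and $\tilde Z'$ almost surely avoid them on $D$. Step 3 thus shows that, almost surely, either $(\tilde Z,\tilde Z')=(Z,Z')$ or there is an $a\in\mathcal A$ with
$$
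Z',\tilde Z'\in S_a\qquad\text{and}\qquad(\tilde Z,\tilde Z'-a)=(Z'-a,Z).
$$
Let $\phi_1,\phi_2$ be bounded real Borel functions, and let $\psi(z,z')$ be either of
$$
1_{S_*}(z')\,\phi_1(z)\phi_2(z'),\qquad 1_{S_a}(z')\big[\phi_1(z)\phi_2(z'-a)+\phi_2(z)\phi_1(z'-a)\big].
$$
Then $\psi(Z,Z')=\psi(\tilde Z,\tilde Z')$ almost surely. These two variables are conditionally independent and identically distributed given $T$. Their conditional variance therefore vanishes, and $\psi(Z,Z')$ is almost surely a function of $T$.

By Lemma 12,
$$
\mathbb E\big[(1_A(V)-1_A(V'))e^{it^TT}\big]=F_A(t)F'(t)-F(t)F'_A(t)=0\quad\text{for all }t.
$$
Uniqueness of Fourier transforms gives $\mathbb E[1_A(V)-1_A(V')\mid T]=0$. Consequently,
$$
\mathbb E[1_A(V)\psi(Z,Z')]=\mathbb E[1_A(V')\psi(Z,Z')].
$$
Define measures through their integrals by
$$
\begin{aligned}
\mu_A(\phi)&=\mathbb E[1_A(V)\phi(Z)],\\
\nu^*_A(\phi)&=\mathbb E[1_A(V')1_{S_*}(Z')\phi(Z')],\\
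\nu^a_A(\phi)&=\mathbb E[1_A(V')1_{S_a}(Z')\phi(Z'-a)].
\end{aligned}
$$
Since the two models are independent, the two choices of $\psi$ yield
$$
\mu_A(\phi_1)\nu^*(\phi_2)=\mu(\phi_1)\nu^*_A(\phi_2),\tag{6}
$$
$$
\mu_A(\phi_1)\nu^a(\phi_2)+\mu_A(\phi_2)\nu^a(\phi_1)=\mu(\phi_1)\nu^a_A(\phi_2)+\mu(\phi_2)\nu^a_A(\phi_1).\tag{7}
$$

*Step 5: solving the product identities.* Put $w_a=\nu(S_a)$. With $\phi_1=\phi_2=1$, equation (7) gives $\nu_A^a(1)=\pi_Aw_a$. With $\phi_1=1$ and arbitrary $\phi_2$, it then gives
$$
\nu^a_A-\pi_A\nu^a=w_a(\mu_A-\pi_A\mu).\tag{8}
$$

Suppose first that $V\perp\!\!\!\perp Z$, which is equivalent to $V\perp\!\!\!\perp U$. Then (6) and (8) give $\nu_A^*=\pi_A\nu^*$ and $\nu_A^a=\pi_A\nu^a$ for all $A$ and $a$. Hence $V'\perp\!\!\!\perp Z'$, and Lemma 13 applies with $R=R'=0$.

Otherwise, there is a Borel set $B$ for which $e(z)=P(V\in B\mid Z=z)-\pi_B$ satisfies
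$$
\mu(e)=0,\qquad\mu_B(e)=\mu(e^2)>0.
$$
Take $A=B$. Equation (6) with $\phi_1=e$ gives $\nu^*=0$. Equation (7) with $\phi_1=\phi_2=e$ gives $\nu^a(e)=0$. Equation (7) with $\phi_1=e$ now shows that $\nu^a(\phi_2)=0$ whenever $\mu(\phi_2)=0$. Hence $\nu^a=w_a\mu$, and (8) gives
$$
\nu_A^a=w_a\mu_A\qquad\text{for all Borel sets }A\text{ and all }a\in\mathcal A.
$$
Set $L=a$ on $\{Z'\in S_a\}$. This defines $L$ almost surely, because $\nu^*=0$. The last display says that $(Z'-L,V')$ is independent of $L$ and distributed as $(Z,V)$. Lemma 13 with $R=Z$ and $R'=Z'-L$ completes the proof. ∎

## Appendix C. Sufficient Conditions for a Grid-Free Map

**Proof of Theorem 6.** We begin with a dimension count. Let $\Omega\subseteq\mathbb R^m$ be open, and let $K:\Omega\to\mathbb R^{r\times l}$ and $h:\Omega\to\mathbb R^r$ be smooth. Assume that $K(\omega)$ has rank $r>m$ for all $\omega$. We claim that
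$$
\{\eta\in\mathbb R^l:K(\omega)\eta=h(\omega)\text{ for some }\omega\in\Omega\}
$$
is Lebesgue null. On the open set where a given $r\times r$ minor of $K$ is non-zero, we can solve for $r$ coordinates of $\eta$ in terms of $\omega$ and the other coordinates. The solutions thus lie in finitely many smooth images of open subsets of $\mathbb R^{m+l-r}$. Since $m+l-r<l$, the claim follows.

Identify $\Pi^d$ with $\mathbb R^l$ and write $b=b_0+\eta$. If $b$ is not injective, then $b(u)-b(\tilde u)=0$ for some $u\neq\tilde u$. This is a system of the above form with $r=d$ and $m=2k$. It has full rank by the interpolation property. So $b$ is injective for almost every $\eta$.

If $b(O)$ contains an $n$-grid, there are $2n^2$ distinct points $u_{ij},\tilde u_{ij}\in O$ such that $\Delta_{ij}=b(u_{ij})-b(\tilde u_{ij})$ satisfies
$$
\Delta_{ij}-\Delta_{i1}-\Delta_{1j}+\Delta_{11}=0\qquad\text{for }2\le i,j\le n.
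$$
Here $r=d(n-1)^2$ and $m=2kn^2$. The system has full rank, because the values of $\eta$ at these points can be chosen freely and, for $i,j\ge2$, the value $\eta(u_{ij})$ occurs only in equation $(i,j)$. Finally, $n=4k+2$ gives
$$
r>(2k+1)\,n(n-2)=2kn^2=m.
$$
So $b(O)$ contains no $n$-grid for almost every $\eta$. ∎

**Proof of Proposition 7.** Both maps are injective.

*Part 1.* For $u\ne\tilde u$, the difference $x=b(u)-b(\tilde u)$ satisfies $x_1\ne0$ and
$$
f(x):=4x_1x_3-3x_2^2-x_1^4=0.
$$
It determines $(u,\tilde u)$, since $x_1=u-\tilde u$ and $x_2/x_1=u+\tilde u$. Suppose that $b(\mathbb R)$ contains a $9$-grid. Then the $p_i$ are distinct, the $q_j$ are distinct, and $f(q_j-p_i)=0$ for all $i,j$.

For $x=p_i$, $y=q_j$ and $h=y_1-x_1\neq0$, this equation reads
$$
x_3=y_3-\frac{h^3}4-\frac{3(x_2-y_2)^2}{4h}.
$$
If three of the $p_i$ shared their first coordinate, they would determine this parabola in $(x_2,x_3)$. They would thus determine $y$, and all $q_j$ would coincide. So the first coordinates of the $p_i$ take at least five values. By symmetry, the same holds for the $q_j$.

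Expanding gives
$$
f(y-x)=f(x)+f(y)-4y_1(x_3-x_1^3)-4x_1(y_3-y_1^3)+6x_2y_2-6x_1^2y_1^2.\tag{9}
$$
This is a non-degenerate bilinear form on $\mathbb R^6$, evaluated at $\Phi(x)$ and $\Phi(y)$, where
$$
\Phi(x)=(1,\ x_1,\ x_1^2,\ x_2,\ x_3-x_1^3,\ f(x)).
$$
The spans of the $\Phi(p_i)$ and of the $\Phi(q_j)$ are orthogonal for this form. Each projects onto $\mathbb R^3$ in the first three coordinates, so each has dimension exactly three. The last three coordinates of $\Phi(p_i)$ are therefore fixed linear combinations of the first three. In particular, all $p_i$ lie on a curve
$$
\gamma(s)=(s,\ \alpha s^2+\beta s+c_2,\ s^3+\delta s^2+\epsilon s+c_3).
$$
Moreover, $f(\gamma(s))$ has degree at most four and agrees with a quadratic at five points. Its coefficients of $s^4$ and $s^3$ must vanish, which gives $\alpha^2=1$ and $2\delta=3\alpha\beta$.

Negating all $p_i,q_j$ and exchanging $z_{ij}$ with $\tilde z_{ij}$ changes the sign of $\alpha$. We may therefore take $\alpha=1$. After translating all $p_i,q_j$ by a common vector, using $s+\beta/2$ as the parameter and renaming $\epsilon$, we have $\gamma(s)=(s,s^2,s^3+\epsilon s)$. By (9),
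$$
f(y-\gamma(s))=f(y)-4(\epsilon y_1+y_3-y_1^3)\,s+(4\epsilon+6y_2-6y_1^2)\,s^2.
$$
For $y=q_j$, this polynomial has at least five zeros, so all its coefficients vanish. Hence $y=(y_1,\,y_1^2-2\epsilon/3,\,y_1^3-\epsilon y_1)$ and $0=f(y)=-4\epsilon^2/3$. So $\epsilon=0$, and all $p_i,q_j$ lie in $b(\mathbb R)$. A non-zero difference determines its endpoints, and thus $z_{ij}=q_j$ for all $i$. This contradicts distinctness.

*Part 2.* A $2$-grid yields two disjoint sets of four points in $\mathbb R^k$ on which every polynomial of degree at most four has the same sum. Choose a linear form that is injective on the eight points. Its values on the two sets have the same first four power sums. By Newton's identities, the two sets of values coincide, which is a contradiction. ∎

## Appendix D. Identifiability for Curved Polynomial Maps

The next lemma uses only the cross relation and completeness. It therefore also holds with the two models exchanged.

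**Lemma 15 (differential equations for the ratio of the signal transforms).** Assume that $M_0$ is complete and that $Z'$ lies almost surely in an algebraic set $\Sigma'\subseteq\mathbb C^d$. Let $J$ be the ideal generated by the polynomials $Q(z+\cdot)$, where $Q$ is a complex polynomial vanishing on $\Sigma'$ and $z\in\operatorname{supp}\mu$.

Then, there is a continuous function $\kappa$ with $\kappa(0)=1$ and $F'_A=\kappa F_A$ for all $A$. For all $P\in J$, it satisfies $P(-i\nabla)\kappa=0$ in the sense of distributions. In particular, $\operatorname{supp}\mu+a\subseteq\Sigma'$ for some $a\in\mathbb C^d$.

*Proof.* By completeness, for every $t$ there is an $A$ with $F_A(t)\ne0$. Near $t$, set $\kappa=F'_A/F_A$. By Lemma 12, this defines a continuous function with $F'_B=\kappa F_B$ for all $B$. Clearly $\kappa(0)=1$.

Let $Q$ vanish on $\Sigma'$, let $\chi\in C_c^\infty(\mathbb R^d)$ and put $\chi_Q=Q(i\nabla)\chi$. Integration by parts gives $\int e^{it^Tz}\chi_Q(t)\,dt=Q(z)\int e^{it^Tz}\chi(t)\,dt$. Since $Q(Z')=0$, we have $\int F'_A\chi_Q\,dt=0$. The bounded continuous function
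$$
g(z)=\int e^{it^Tz}\kappa(t)\chi_Q(t)\,dt
$$
therefore satisfies $\mathbb E[1_A(V)g(Z)]=0$ for all $A$. By completeness and continuity, $g=0$ on $\operatorname{supp}\mu$. As $\chi$ is arbitrary, for each $z\in\operatorname{supp}\mu$,
$$
0=Q(-i\nabla)\big(e^{it^Tz}\kappa\big)=e^{it^Tz}\,Q(z-i\nabla)\kappa.
$$
The polynomials $P$ with $P(-i\nabla)\kappa=0$ form an ideal. It contains $J$ but not $1$. By Hilbert's Nullstellensatz, $J$ has a zero $a\in\mathbb C^d$, which is the last claim. ∎

**Proof of Theorem 9.** Let $\Sigma$ be the Zariski closure of $b(\mathbb R^k)$ in $\mathbb C^d$, and let $I$ be its ideal. By injectivity and the constant rank theorem, $Db$ has rank $k$ somewhere, and hence almost everywhere. So $\Sigma$ is irreducible of dimension $k$. Since $U$ has a density, $\operatorname{supp}\mu$ is Zariski dense in $\Sigma$.

We first show that, for $v\in\mathbb C^d$,
$$
v^T\nabla Q(z)=0\ \text{ for all }Q\in I,\ z\in\operatorname{supp}\mu\quad\Longrightarrow\quad v=0.\tag{10}
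$$
By Zariski density, such a $v$ is tangent to $\Sigma$ at every point. For almost all $u$, the point $b(u)$ is a smooth point of $\Sigma$ whose tangent space is the complex column space of $Db(u)$. The real and imaginary parts of $v$ then lie in the real column space. They vanish because $b$ is curved.

Next, $Z'$ lies almost surely in an irreducible algebraic set $\Sigma'$ of dimension at most $k$. If $M\in\mathcal P_k$, take the Zariski closure of the image of its polynomial map. If $M\in\mathcal K$, apply Lemma 15 with the models exchanged, and take a complex translate of $\Sigma$.

Now apply Lemma 15 to $\Sigma'$. A point $a$ is a zero of $J$ if and only if $\Sigma+a\subseteq\Sigma'$. By irreducibility and dimension, this means $\Sigma+a=\Sigma'$. The lemma provides one such $a$. If $a+v$ is another, then $\Sigma+v=\Sigma$. For $Q\in I$ and $z\in\Sigma$, the polynomial $s\mapsto Q(z+sv)$ then vanishes at all integers, and hence identically. By (10), $v=0$. So $a$ is the only zero of $J$.

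Let $\mathfrak m$ be the maximal ideal of $a$. Since $\Sigma'=\Sigma+a$, the gradients at $a$ of the generators of $J$ are the vectors $\nabla Q(z)$ with $Q\in I$ and $z\in\operatorname{supp}\mu$. They span $\mathbb C^d$ by (10). Hence $\mathfrak m=J+\mathfrak m^2$, and by iteration $\mathfrak m=J+\mathfrak m^r$ for all $r$. The Nullstellensatz gives $\mathfrak m^r\subseteq J$ for some $r$. Therefore $J=\mathfrak m$.

It follows that $\nabla\kappa=ia\kappa$, so $\kappa(t)=e^{it^Ta}$. Since $\kappa(-t)=\overline{\kappa(t)}$, the vector $a$ is real. Thus $(Z'-a,V')$ is distributed as $(Z,V)$. For every $t$, some $F_A(t)$ is non-zero, so (1) gives $\varphi_E=\varphi_{E'+a}$. The joint statement follows from the independence of the noise. Lemma 13 with $R=Z$ and $R'=Z'-a$ completes the proof. ∎

## Appendix E. When the Causal Function Is Not Identifiable

**Proof of Proposition 10.** *Part 1.* Let $U,G,N_X\in\mathbb R^k$, $N_Y\in\mathbb R$ and $E'\in\mathbb R^d$ be independent standard Gaussians. Define $M_0$ by
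$$
W=b(U)+\big(b(G)+E'\big),\qquad X=U+N_X,\qquad Y=\mathbf 1^TU+N_Y.
$$
Then $\theta^{M_0}\equiv0$. Put $U'=U+G$, so that $W=b(U')+E'$. Regressing $X$ on $U'$, and $Y$ on $(U',X)$, gives a linear Gaussian model $M$ for the same observed variables. Since $\mathbb E[U\mid U',X]=(U'+X)/3$, we have $\theta^M(x)=\mathbf 1^Tx/3$. In both models, $X$ is a non-zero multiple of the confounder plus independent Gaussian noise, so both are complete.

*A construction for parts 2 and 3.* Dots denote derivatives. Let $b=(b_1,b_2)$ be either $(u,|u|)$, or a polynomial map with $\dot b_1>0$, with $\ddot b_2>0$ and with $\dot b_2/\dot b_1$ bounded. In both cases, $b_2$ tends to infinity in both directions, and $s=\dot b_2/\dot b_1$ is bounded and changes sign. Give $U$ the density proportional to $\dot b_1e^{-b_2}$. For $j\in\{1,2\}$, put
$$
b^{(j)}=(jb_1,b_2),\qquad\Psi_j(t)=\mathbb E\,e^{it^Tb^{(j)}(U)}.
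$$
The derivative of $\exp(it^Tb^{(j)}(u)-b_2(u))$ integrates to zero over $\mathbb R$. This gives an identity of the kind used by Stein (1981):
$$
\mathbb E\Big[\frac{s(U)}{j}\,e^{it^Tb^{(j)}(U)}\Big]=\frac{it_1}{1-it_2}\,\Psi_j(t).\tag{11}
$$
The factor in front of $\Psi_j$ does not depend on $j$.

Choose $\delta>0$ with $|\delta s|\le1/2$ and set $\tau_j=\delta s(U)/j$. Model $M_j$ has proxy map $b^{(j)}$ and noise $b^{(3-j)}(U^*)+G$. Here $U^*$ is an independent copy of $U$, and $G$ is an independent standard Gaussian vector. Its binary treatment and outcome satisfy
$$
P(X=x,Y=y\mid U)=\tfrac14\big(1+(x+y-1)\tau_j\big).
$$
These probabilities are positive and can be realised with uniform $N_X$ and $N_Y$. By (11), both models give
$$
\mathbb E\big[1\{X=x,Y=y\}e^{it^TW}\big]=\tfrac14\Big(1+(x+y-1)\frac{i\delta t_1}{1-it_2}\Big)\Psi_1(t)\Psi_2(t)e^{-\|t\|^2/2}.
$$
So they are observationally equivalent. Their average causal effects are
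$$
\mathbb E\Big[\frac{1+\tau_j}{2+\tau_j}-\frac1{2-\tau_j}\Big]=-\mathbb E\Big[\frac{\tau_j^2}{4-\tau_j^2}\Big].
$$
These differ, because $\tau_2=\tau_1/2$ is not almost surely zero. We take $M_0=M_1$ and $M=M_2$. It remains to check the condition on the noise and to find the open set.

*Part 2.* For fixed $t_1$, the function $\Psi_j(t_1,\cdot)$ is holomorphic on $\{\operatorname{Im}t_2>-1\}$. As $r\to\infty$, the density proportional to $\dot b_1e^{-(1+r)b_2}$ concentrates at the unique minimiser $u_0$ of $b_2$. Hence
$$
\Psi_j(t_1,ir)/\Psi_j(0,ir)\to e^{ijt_1b_1(u_0)}\ne0.
$$
The zeros of $\Psi_j(t_1,\cdot)$ are therefore isolated, and Setting 1 holds.

Let $\beta$ be a polynomial map of degree at most $N$ whose coefficients are close to those of $(u+u^N,\,u^2+u^{N-1})$. Choose $c$ such that $\beta_2-c\beta_1$ has no term of degree $N$, and set $b=(\beta_1,\beta_2-c\beta_1)$. Then $c$ is close to zero. Since $N-1$ and $N-3$ are even, we have $\dot b_1>0$ and $\ddot b_2>0$ for all $\beta$ in a small enough neighbourhood. Comparing degrees shows that $s$ is bounded.

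So the construction applies to $b$. The map $b$ is injective since $\dot b_1>0$, and curved since $s$ is not constant. Applying the invertible linear map $(w_1,w_2)\mapsto(w_1,w_2+cw_1)$ to the proxy in both models gives the claim for $\beta$.

*Part 3.* For $b(u)=(u,|u|)$, we have
$$
\Psi_j(t)=\frac{1-it_2}{(1-it_2)^2+j^2t_1^2},
$$
which has no zeros. The Gaussian summand gives the noise a positive density. Hence both models satisfy SPICE. ∎

## Appendix F. Guarantee for a Learned Noise Distribution

**Proof of Proposition 11.** The variable $\hat Z$ lies in $c(\mathbb R^k)$, a $\sigma$-compact set of $\sigma$-finite $\mathcal H^k$-measure. The noise $r(\varepsilon')$ is independent of $(\hat Z,X,Y)$. Apart from the appeals to Lemma 13, the proof of Theorem 5 uses only these two properties of the competing model and observational equivalence.

Thus either $\hat Z\perp\!\!\!\perp(X,Y)$, or $(\hat Z,X,Y)$ is distributed as $(Z+L,X,Y)$ with $L\perp\!\!\!\perp(Z,X,Y)$. In both cases, $P_{\hat Z}\otimes P_X\ll P_{\hat Z,X}$. In the second case, this follows by applying the Markov kernel that adds $L$ to both sides of $P_Z\otimes P_X\ll P_{Z,X}$.

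Represent $P_{X\mid\hat Z}$ and $P_{Y\mid\hat Z,X}$ by Borel functions of independent uniform variables. This gives an observationally equivalent model in $\mathcal C_k$ with confounder $\hat Z$ and the identity as its proxy map. Its interventional distribution is $\int P_{Y\mid\hat Z=z,X=x}\,P_{\hat Z}(dz)$. Theorem 5 gives the claim. ∎
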